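# More Particles Can Hurt: The Saturated Particle Filter on a Random Walk in Large Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Saturated Particle Filter (SPF) steers its particles with a detection function and compensates with importance weights. We ask whether its mean square error decreases with the number $N$ of particles, and show that it need not. We consider a saturated random walk in Gaussian noise of large standard deviation $\sigma$, with bounded importance ratios and multinomial resampling at every step. For $N\le\sigma^{1-\delta}$, times up to $\exp(\sigma^{\delta/50})$, and detection functions satisfying a balance condition, we obtain an asymptotically exact formula for the error. After a transient its order is $\min(N\sigma,\sigma^2/N)$. Thus one particle is within a constant factor of the Kalman filter, while $\sqrt\sigma$ particles are worse than one by a factor of order $\sqrt\sigma$. Under a fixed bound on the importance ratios, no retuning of the detection function improves the order of the largest error over the first $\sigma^2$ steps.**

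## I. INTRODUCTION

A particle filter represents the posterior distribution of a hidden state by $N$ weighted samples. The user normally takes $N$ as large as the computing budget allows, expecting a better estimate in return. Convergence theorems justify this expectation as $N\to\infty$, for a fixed time [3] and, for stable models, uniformly in time [4]. They say little about small sample sizes, where observation-guided proposals are most attractive.

The Saturated Particle Filter (SPF) [1], [2] uses such a proposal for systems whose state can hit an upper limit. A *detection function* compares the measurement with that limit and changes the probability that a particle is placed on it. The weights then compensate for the change. Almost sure convergence is studied in [1], together with an improved version of the filter. In the numerical example of [1], the improved filter has mean square errors $0.0693$, $0.0933$ and $0.0880$ for $N=10$, $100$ and $1000$. These figures come from one short trajectory and may be accidental. They do, however, suggest a question: *can additional particles make the SPF worse?*

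In this paper we show that they can, by an unbounded factor. We use the saturated random walk of that example and let the standard deviation $\sigma$ of the measurement noise grow. The importance ratios are bounded, resampling is multinomial at every step, and $N\le\sigma^{1-\delta}$. For the detection function used in [1], and for times between $\sigma^2$ and $\exp(\sigma^{\delta/50})$, one particle has a mean square error $M_1$ of order $\sigma$. For $N\to\infty$ in the stated range,

$$\frac1{\mathrm{MSE}}\sim\frac1{nM_1}+\frac n{\sigma^2},$$

where $n$, a fixed multiple of $N$, is the effective sample size. The error therefore rises linearly, peaks at order $\sigma^{3/2}$, and only then falls.

The two terms describe two ways of following the state. The first is the bias left by normalizing the weights, which acts as feedback and decays like $1/N$. The second is the Bayesian update, whose gain is proportional to the variance of the particle cloud and hence to $N$. At intermediate $N$ the first mechanism has been lost and the second is still weak.

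The closest results known to us concern a fixed number of particles. Kelly and Stuart [5] prove ergodicity and small-noise accuracy of filters with the optimal proposal. Chopin, Singh, Soto and Vihola [6] analyze resampling under weakly informative observations, and note that multinomial resampling degrades in that limit. Nudged proposals are reported to work well with few particles [7]. Versions without weight correction retain the usual convergence rate [8]. It is also known that an adapted filter can have a larger asymptotic variance than the bootstrap filter [9]. In variational inference, more importance samples tighten the likelihood bound [10] but can degrade its gradient estimates [11]. We know of no earlier proof that the tracking error of a properly weighted filter can grow with $N$ by an unbounded factor.

Several ingredients are classical. The $1/N$ bias of self-normalized importance sampling is discussed in [12]. Its role here resembles Gillespie's selection on offspring variance [13]. A wandering cloud with variance proportional to $N$, and the pull of selection on its mean, appear in population genetics [14], [15]. We average over the cloud variance with a perturbed test function [16].

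Section II defines the system and the filter. Section III analyzes one step. Section IV proves the error formula and the lower bound, and discusses their consequences. Section V summarizes.

## II. PRELIMINARIES

### A. The system and the filter

*Definition 1 (Saturated random walk):* Let $c>0$, let $w_k\ge0$ be i.i.d. with $q:=\mathbb P(w_k\ge c)\in(0,1)$, and let $v_k$ be independent standard Gaussians, independent of $(w_k)$. The system is

$$x_{k+1}=\min(x_k+w_k,\;x_k+c),\qquad y_k=x_k+\sigma v_k, \tag{1}$$

with $x_0$ known.

Let $P$ be the law of the increment $\xi=\min(w_k,c)$, with mean $\mu$ and variance $Q$. Put $D:=(c-\mu)/(1-q)>0$. Let $s(\xi)=1/q$ if $\xi=c$, and $s(\xi)=-1/(1-q)$ otherwise. The law

$$P_t(d\xi):=(1+ts(\xi))P(d\xi)$$

has saturation probability $q+t$ and mean $\mu+Dt$.

*Definition 2 (Admissible detection function):* Fix $\epsilon\in(0,1)$. A function $\alpha$ is *admissible* if it is non-decreasing with values in

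$$I:=[-(1-\epsilon)q,\;(1-\epsilon)(1-q)].$$

It may depend on $N$ and $\sigma$.

This is the range prescribed in [1, (44)]. For $t\in I$, the importance ratio $1/(1+ts)$ lies between $\min(q,1-q)$ and $1/\epsilon$.

**Algorithm 1 (SPF).** Start with $x_0^i=x_0$ for $i=1,\dots,N$. At each step:

1. Set $t_i=\alpha(y_{k+1}-x_k^i-c)$ and draw $\xi_i\sim P_{t_i}$ independently.
2. With $\omega_i=1/(1+t_is(\xi_i))$, compute normalized weights $p_i\propto\omega_i\exp\big(-(y_{k+1}-x_k^i-\xi_i)^2/2\sigma^2\big)$.
3. Draw the $N$ particles $x_{k+1}^j$ independently from $\sum_ip_i\delta_{x_k^i+\xi_i}$.

This is Algorithm 3 of [1] followed by multinomial resampling. The improved resampling operator of [1] removes particles with extreme saturation probabilities. Here that probability is constant, so it has nothing to remove. The choice $\alpha\equiv0$ gives the bootstrap particle filter (BPF).

We study

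$$e_k:=\frac1N\sum_ix_k^i-x_k,\qquad \mathrm{MSE}_k:=\mathbb Ee_k^2 .$$

All increments lie in $[0,c]$, so $|e_k|\le ck$.

### B. The neutral step

In the *neutral step* with parameter $t$, the increments $\xi_1,\dots,\xi_N$ are i.i.d. with law $P_t$ and the likelihood is ignored. The weights are then $p_i^0=\omega_i/\sum_l\omega_l$. Define

$$\beta_N(t):=\mathbb E\sum_ip_i^0\mathbf 1_{\{\xi_i=c\}}-q,\qquad \lambda_N(t):=\mathbb E\sum_i(p_i^0)^2 .$$

Both are finite binomial sums. The weights depend only on which particles saturate, so the increment of a resampled particle has law $P_{\beta_N(t)}$. Note that $\beta_1(t)=t$.

*Lemma 1:* Uniformly in $t\in I$ and $N\ge1$:

1. $\beta_N$ is continuous, $\beta_N(0)=0$, $\beta_N(t)/t\asymp1/N$, and $1/N\le\lambda_N(t)\lesssim1/N$. If $q=1/2$, then $\beta_N$ is odd.
2. With $h(t)=(q+t)(1-q-t)$,
$$N\beta_N(t)=\frac{q(1-q)t}{h(t)}\big(1+O(N^{-1/2})\big),\qquad N\lambda_N(t)=1+\frac{t^2}{h(t)}+O(N^{-1/2}).$$
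3. For a set $J$ of $\nu\in\{1,2\}$ indices and $|f|\le1$,
$$\mathbb E\Big[f(\xi_J)\prod_{i\in J}p_i^0\Big]=N^{-\nu}\Big(\int f\,dP^{\otimes\nu}+O(1/N)\Big).$$

*Proof:* The $\omega_i$ are i.i.d. and bounded above and below. They have mean $1$ and variance $t^2/h(t)$, and $|\omega_i-1|\lesssim|t|$. Let $\bar\omega$ be their average. Since $\omega_i(1+ts(\xi_i))=1$ and $\mathbf 1_{\{\xi=c\}}-q=q(1-q)s(\xi)$,

$$\beta_N(t)=\frac{q(1-q)}t\,\mathbb E\Big[\frac1{\bar\omega}-1\Big]=\frac{q(1-q)}t\,\mathbb E\frac{(\bar\omega-1)^2}{\bar\omega}.$$

The claims about $\beta_N$ follow from $\mathbb E(\bar\omega-1)^2=t^2/(Nh(t))$ and $\mathbb E|\bar\omega-1|^3\lesssim|t|^3N^{-3/2}$. For oddness, note that when $q=1/2$ the law of $\omega_i$ is even in $t$. The claims about $\lambda_N$ follow from $N\lambda_N=\mathbb E[\bar\omega^{-2}N^{-1}\sum_i\omega_i^2]$.

For 3), the identity $\omega P_t=P$ turns the expectation into $N^{-\nu}\mathbb E[f\bar\omega^{-\nu}]$, with $\xi_J$ now distributed as $P^{\otimes\nu}$. Given $\xi_J$, the variable $\bar\omega$ has mean $1+O(1/N)$ and variance $O(1/N)$. A second-order expansion of $\bar\omega^{-\nu}$ completes the proof. ■

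For a standard Gaussian $v$, define

$$B(x):=D\,\mathbb E\beta_N\big(\alpha(\sigma(v+x))\big),\qquad \lambda:=\mathbb E\lambda_N(\alpha(\sigma v)),$$

$$a:=B'(0)=D\,\mathbb E\big[v\,\beta_N(\alpha(\sigma v))\big],\qquad \kappa:=\frac a\sigma+\frac Q{\lambda\sigma^2}. \tag{2}$$

Since $B$ is a Gaussian convolution of a function bounded by $O(1/N)$, the functions $B$, $B'$ and $B''$ are all $O(1/N)$.

*Definition 3 (Balanced detection function):* Fix $K\ge1$. An admissible $\alpha$ is *balanced* if $|B(0)|\le K/\sigma$ and $a\ge1/(KN)$.

A balanced function thus exerts almost no net push when the estimate is correct, and it responds when the estimate is wrong.

### C. Conventions

Fix $\delta\in(0,1/2)$. Throughout, $1\le N\le\sigma^{1-\delta}$ and $\sigma$ is sufficiently large. Implicit constants depend only on $P,\epsilon,\delta$ and, where relevant, $K$. Put

$$L:=\sigma^{\delta/40},\qquad R:=L\sqrt N,\qquad \rho^2:=\min(N\sigma,\sigma^2/N).$$

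There is one exception. In the *bootstrap case*, meaning $\alpha\equiv0$ and $N\ge\sigma^\delta$ in Theorem 1, we take $\rho^2:=\sigma^2/N$. In all cases

$$N\le\sigma L^{-40},\quad \rho\sqrt N\le\sigma,\quad \rho\le\sigma L^{-20},\quad \sqrt N\le\rho L^{-20},\quad |\kappa|\lesssim\rho^{-2}. \tag{3}$$

For balanced $\alpha$, and in the bootstrap case, $\kappa\asymp\rho^{-2}$.

## III. ONE STEP OF THE FILTER

### A. Comparison with the neutral step

Describe the current configuration by the error $e$ and the positions $u_i$ of the particles relative to their mean. Thus $\sum_iu_i=0$. Put $S:=N^{-1}\sum_iu_i^2$ and

$$\mathcal G:=\{|e|\le L^2\rho,\ \max_{i,j}|u_i-u_j|\le R\}.$$

In this section the configuration is a fixed element of $\mathcal G$ and $\alpha$ is any admissible function. Expectations refer to one step. Primes denote new values and $\Delta$ denotes increments.

Let $\xi_0$ be the increment of the true state and $v$ the new noise. Put

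$$z:=v+\chi,\qquad \chi:=(\xi_0-c-e)/\sigma,\qquad r_i:=u_i+\xi_i-c.$$

Then $|\chi|\lesssim L^2\rho/\sigma$, $|r_i|\le2R$, and

$$t_i=\alpha(\sigma z-u_i),\qquad p_i\propto U_i:=\omega_ig_i,\qquad g_i:=\exp\Big(\frac{zr_i}\sigma-\frac{r_i^2}{2\sigma^2}\Big).$$

The event $|z|>L$ has probability at most $e^{-L^2/4}$. Its contribution to the expansions below is smaller than every power of $\sigma^{-1}$, so we discard or restore it freely. On its complement,

$$g_i=1+zr_i/\sigma+O(L^2R^2/\sigma^2),\qquad LR/\sigma=o(1). \tag{4}$$

Write $\mathbb E^0$ for expectation when $(\xi_0,z)$ keeps its law and the particles perform the neutral step with $t=\alpha(\sigma z)$. Averages with weights $p_i$ and $p_i^0$ are denoted by $\langle\cdot\rangle$ and $\langle\cdot\rangle^0$.

*Lemma 2:* Let $J$ be a set of $\nu\in\{1,2\}$ particle indices, and let $f=f(\xi_0,\xi_J)$ satisfy $|f|\le1$. Replacing every $t_i$ by $\alpha(\sigma z)$ changes $\mathbb E[f\prod_{i\in J}p_i]$ by $O(N^{-\nu-1}R/\sigma)$. Moreover,

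$$\mathbb E\Big[f\prod_{i\in J}p_i\Big]=\mathbb E^0\Big[f\prod_{i\in J}p_i^0\Big]+O\big(N^{-\nu}L^4/\sigma\big). \tag{5}$$

*Proof:* Condition on $\xi_0$ and $z$, with $|z|\le L$. The quantity of interest is $\mathbb E[f\,W^{-\nu}\prod_{i\in J}U_i]$, where $W=\sum_lU_l\asymp N$. We vary one $t_l$ at a time.

If $l\in J$, then $\omega_lP_{t_l}=P$ shows that $t_l$ enters only through $W$. The derivative in $t_l$ is $O(N^{-\nu-1})$.

If $l\notin J$, condition on the other increments and write

$$W^{-\nu}=(W-U_l)^{-\nu}+U_l\,\psi(U_l).$$

Here $W-U_l\asymp N$ does not involve particle $l$, and $\psi'=O(N^{-\nu-2})$. The expectation of the last term is $\int g_l\psi(\omega_lg_l)\,dP$. Its derivative in $t_l$ is $O(N^{-\nu-2})$.

The function $\alpha$ is monotone with total variation at most $1$, and $z$ has a density bounded by $1$. Hence $\mathbb E|t_l-\alpha(\sigma z)|\le R/\sigma$. Summing over $l$ proves the first claim.

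Now let all $t_i$ equal $\alpha(\sigma z)$. Then $p_i=p_i^0g_i/\langle g\rangle^0$, so (4) gives

$$\prod_{i\in J}p_i=\Big(\prod_{i\in J}p_i^0\Big)\Big(1+\frac z\sigma\sum_{i\in J}\big(u_i-\langle u\rangle^0\big)+O\Big(\frac L\sigma+\frac{L^4N}{\sigma^2}\Big)\Big).$$

The remainder is within the error allowed in (5). By Lemma 1.3 and $\mathbb E[z\mid\xi_0]=\chi$, the terms containing $u_i$ contribute

$$O\Big(N^{-\nu}\frac R\sigma\Big(\frac{L^2\rho}\sigma+\frac LN\Big)\Big)=O(N^{-\nu}L^3/\sigma).$$

Finally, $\mathbb E^0[f\,p_l^0\prod_{i\in J}p_i^0\mid\xi_0,z]$ is $O(N^{-\nu-1})$, and it takes the same value for all $l\notin J$. Since $\sum_lu_l=0$, the terms containing $\langle u\rangle^0$ contribute $O(N^{-\nu-1}LR/\sigma)$. This proves (5). ■

### B. Moments of the error and of the spread

To control the diameter of the cloud, put

$$\theta:=\frac1{2c\sqrt N},\qquad H:=\frac1{N^2}\sum_{i,j}\big(\cosh\theta(u_i-u_j)-1\big).$$

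*Lemma 3:* On $\mathcal G$,

$$\mathbb E\Delta e=B(-e/\sigma)-Se/\sigma^2+O(L^{-16}/\rho), \tag{6}$$

$$\mathbb E\Delta S=Q-\lambda S+O(1/N+L^{-16}), \tag{7}$$

$$\mathbb EH'\le\big(1-\tfrac1{2N}\big)H+\tfrac1N, \tag{8}$$

$$\mathbb E[(\Delta e)^2+\Delta S]=2Q+O(|B(0)|+L^{-16}), \tag{9}$$

$$\mathbb E(\Delta e)^2\lesssim L^2,\qquad \mathbb E(\Delta S)^2\lesssim L^4N. \tag{10}$$

*Proof: Drift of the error.* We have $\mathbb E\Delta e=\mathbb E\langle u+\xi\rangle-\mu$. By the first part of Lemma 2, making all $t_i$ equal costs $O(R^2/(N\sigma))=O(L^2/\sigma)$. After this replacement, (4) gives

$$\langle u+\xi\rangle=\langle u+\xi\rangle^0+\frac z\sigma\operatorname{Var}^0(u+\xi)+O(L^2R^3/\sigma^2),$$

where $\operatorname{Var}^0$ is the variance under the weights $p^0$.

Given $z$, exchangeability and $\sum_iu_i=0$ show that $\langle u\rangle^0$ and the weighted covariance of $u$ and $\xi$ have mean zero. They also show that $\langle u^2\rangle^0$ has mean $S$, and that $(\langle u\rangle^0)^2$ has mean $O(S/N)$. Thus the first term has conditional mean $\mu+D\beta_N(\alpha(\sigma z))$, and $\operatorname{Var}^0(u+\xi)$ has conditional mean $S+O(L^2)$. Averaging over $z$ gives

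$$\mathbb E\Delta e=\mathbb EB(\chi)+\frac S\sigma\mathbb E\chi+O\Big(\frac{L^3}\sigma+\frac{L^5N^{3/2}}{\sigma^2}\Big).$$

Since $\chi=-e/\sigma+O(1/\sigma)$, (6) follows from (3).

*Drift of the spread.* For $N=1$ we have $S=H=0$, and (7) and (8) are trivial. Let $N\ge2$. For an even function $\varphi$ with $\varphi(0)=0$, multinomial resampling gives

$$\mathbb E\,\frac1{N^2}\sum_{i,j}\varphi(u_i'-u_j')=\Big(1-\frac1N\Big)\sum_{i\ne j}\mathbb E\big[p_ip_j\,\varphi(u_i-u_j+\xi_i-\xi_j)\big]. \tag{11}$$

In the neutral step, the law of $\xi_i-\xi_j$ weighted by $p_i^0p_j^0$ is symmetric, and

$$\mathbb E^0[p_i^0p_j^0]=\frac{1-\tilde\lambda}{N(N-1)},\qquad \tilde\lambda:=\mathbb E\lambda_N(\alpha(\sigma z))\ge\frac1N .$$

Comparing the Gaussian laws of $z$ and $v$ gives $|\tilde\lambda-\lambda|\lesssim L^{-18}/N$.

Take $\varphi(u)=u^2/2$. By (5) and Lemma 1.3,

$$\mathbb ES'=(1-\tilde\lambda)S+Q+O(1/N)+O(R^2L^4/\sigma),$$

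which implies (7).

Next take $\varphi(u)=\cosh\theta u-1$, and use $\cosh\theta c\le1+1/(4N)$. By symmetry, the neutral value of (11) is at most

$$\Big(1-\frac1N\Big)\Big(\Big(1+\frac1{4N}\Big)H+\frac1{4N}\Big).$$

Apply (5) to each pair separately, with $\varphi$ bounded by a constant times $\cosh\theta(u_i-u_j)$. The total error is $O((H+1)L^4/\sigma)=o((H+1)/N)$. This proves (8).

*Second moments.* Let $A_j$ be the index selected for new particle $j$, and put $d_j=u_{A_j}+\xi_{A_j}-\xi_0$. The average of the $d_j$ is $\Delta e$, so

$$\frac1N\sum_jd_j^2=(\Delta e)^2+S'. \tag{12}$$

By (5), the expectation of the left side is

$$S+\mathbb E(\xi^*-\xi_0)^2+O(R^2L^4/\sigma),$$

where, given $\xi_0$, the variable $\xi^*$ has law $P_{B(\chi)/D}$. The term linear in $u$ vanishes by exchangeability. The middle term is $2Q+O(|B(0)|+L^{-18})$, which proves (9). Subtracting (7) gives the first bound in (10).

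For the second bound, (12) and $d_j^2=u_{A_j}^2+O(R)$ give

$$\Delta S=\Big(\frac1N\sum_ju_{A_j}^2-\langle u^2\rangle\Big)+\frac1W\sum_iU_i(u_i^2-S)-(\Delta e)^2+O(R).$$

The first term has second moment at most $R^4/N$. For the second term, $U_i=\omega_i+O(LR/\sigma)$, and given $z$ the $\omega_i$ are bounded and independent with mean one. Since $\sum_i(u_i^2-S)=0$, its second moment is $O(R^4/N+L^2R^6/\sigma^2)$. Finally, $|\Delta e|\le2R$ gives $\mathbb E(\Delta e)^4\lesssim R^2L^2$. All these bounds are $O(L^4N)$. ■

### C. Averaging over the spread

The gain $S/\sigma^2$ in (6) fluctuates. We replace it by its average through a small change of variable:

$$\gamma:=\frac1{\lambda\sigma^2},\qquad \hat e:=(1-\gamma S)e,\qquad V:=\hat e^2+S.$$

Here $\gamma\le N/\sigma^2$. On $\mathcal G$, both $\gamma S$ and $\gamma S'$ are $O(L^{-78})$.

*Lemma 4:* On $\mathcal G$ we have $|\Delta\hat e|\le\rho$, $\mathbb E(\Delta\hat e)^2\lesssim L^2$, and

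$$\mathbb E\Delta\hat e=B(0)-\kappa\hat e+O\big(L^{-10}(|B(0)|+1/\rho)\big). \tag{13}$$

If $|B(0)|\le1/\rho$, then also

$$\mathbb E\Delta V=2Q+2B(0)\hat e-2\kappa V+O(L^{-8}). \tag{14}$$

*Proof:* We have

$$\Delta\hat e=\Delta e-\gamma\,(e\,\Delta S+S\,\Delta e+\Delta e\,\Delta S).$$

The bounds $|\Delta e|\le2R$ and $|\Delta S|\lesssim R^2$, together with (3), give $|\Delta\hat e|\le\rho$. By (10), the root mean square of $\Delta\hat e-\Delta e$ is $O(L^4N/\sigma)$. Therefore

$$\mathbb E(\Delta\hat e)^2=\mathbb E(\Delta e)^2+O(L^{-35}). \tag{15}$$

Taylor's formula gives

$$B(-e/\sigma)=B(0)-ae/\sigma+O(L^4/\sigma).$$

Indeed, the remainder is $O(e^2/(N\sigma^2))$ and $\rho^2\le N\sigma$, except in the bootstrap case, where $B\equiv0$. In particular, (6) implies $|\mathbb E\Delta e|\lesssim|B(0)|+L^4/\rho$. The three correction terms are

$$\gamma e\,\mathbb E\Delta S=\gamma Qe-Se/\sigma^2+O(L^{-14}/\rho),$$

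$$\gamma S\,|\mathbb E\Delta e|\lesssim L^{-74}(|B(0)|+1/\rho),\qquad \gamma\,|\mathbb E\Delta e\Delta S|\lesssim\frac{L^3N^{3/2}}{\sigma^2}\le\frac{L^{-37}}\rho .$$

The terms $Se/\sigma^2$ cancel. Since $a/\sigma+\gamma Q=\kappa$ and $|\kappa(e-\hat e)|\lesssim L^{-76}/\rho$, we obtain (13).

For (14), write $\Delta V=2\hat e\Delta\hat e+(\Delta\hat e)^2+\Delta S$. Apply (13), (15) and (9), using $|\hat e|\le L^2\rho$ and $|\kappa|S\lesssim L^{-38}$. ■

## IV. THE ERROR AS A FUNCTION OF THE SAMPLE SIZE

### A. Theoretical results

Let $\mathbf 1_k$ be the indicator that the configurations at times $0,\dots,k$ all belong to $\mathcal G$. We first show that leaving $\mathcal G$ is unlikely.

*Lemma 5:* There are constants $c_0,c_1\in(0,1)$ such that $\mathbb P(\mathbf 1_k=0)\le ke^{-c_0L}$ in each of the following situations:

1. $\alpha$ is balanced, or we are in the bootstrap case, and $k$ is arbitrary.
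2. $\alpha$ is any admissible function and $k\le T:=\lfloor c_1\min(\rho^2,\rho/|B(0)|)\rfloor$.

*Proof:* Since $H_0=0$, (8) gives $\mathbb E[H_k\mathbf 1_{k-1}]\le2$. If the diameter exceeds $R$ at time $k$, then $H_k\ge N^{-2}(\cosh(L/2c)-1)$. By Markov's inequality, a first exit of this kind at time $k$ has probability $O(\sigma^2e^{-L/2c})$.

For an exit through the error, put $\zeta=\hat e/(L\rho)$ and $G=\cosh\zeta$. By Lemma 4 and Taylor's formula, on $\mathcal G$,

$$\mathbb E\Delta G\le-\kappa\,\zeta\sinh\zeta+C\big(\rho^{-2}+|B(0)|/\rho\big)G .$$

In situation 1), $\kappa\asymp\rho^{-2}$ and $|B(0)|\le1/\rho$. The right side is then at most $\rho^{-2}(C'-G)$, so $\mathbb E[G_k\mathbf 1_{k-1}]\lesssim1$.

In situation 2), $|\zeta|\le L$ bounds the right side by $C'L(\rho^{-2}+|B(0)|/\rho)G$. For small $c_1$ and $k\le T$, this gives $\mathbb E[G_k\mathbf 1_{k-1}]\le e^{L/4}$.

A first exit with $|e_k|>L^2\rho$ implies $G_k\ge\cosh(L/2)$. Markov's inequality and a union bound over time finish the proof. ■

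*Theorem 1 (Exact error law):* Consider system (1) and Algorithm 1 with $1\le N\le\sigma^{1-\delta}$. Assume that $\alpha$ is balanced, or that $\alpha\equiv0$ and $N\ge\sigma^\delta$. Then, uniformly in $N$, $\alpha$ and $0\le k\le\exp(\sigma^{\delta/50})$,

$$\mathrm{MSE}_k=\frac Q\kappa\Big(1-e^{-2\kappa k}+O(\sigma^{-\delta/5})\Big), \tag{16}$$

where $\kappa$ is given by (2). For balanced $\alpha$, we have $Q/\kappa\asymp\min(N\sigma,\sigma^2/N)$.

*Proof:* On the stated time interval, Lemma 5 gives $\mathbb P(\mathbf 1_k=0)\le e^{-c_0L/2}$. Put $m_k=\mathbb E[V_k\mathbf 1_k]$.

On $\mathcal G$ we have $|B(0)\hat e|\lesssim L^{-18}$. At a first exit, $V$ is bounded by a power of $\sigma$, so exits contribute negligibly to the recursion. Thus (14) gives

$$m_{k+1}=(1-2\kappa)m_k+2Q+O(L^{-8}),\qquad m_0=0 .$$

Solving this recursion,

$$m_k=\frac Q\kappa\big(1-(1-2\kappa)^k+O(L^{-8})\big).$$

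Since $\kappa\lesssim1/\sigma$, we may replace $(1-2\kappa)^k$ by $e^{-2\kappa k}$.

On $\mathcal G$ we have $|e^2-V|\lesssim L^{-38}\rho^2$. After an exit we use $|e_k|\le ck$, which contributes at most $c^2k^2e^{-c_0L/2}=o(1)$. As $L^{-8}=\sigma^{-\delta/5}$ and $\kappa\asymp\rho^{-2}$, the theorem follows. ■

One might hope to avoid the deterioration by choosing a different detection function for each $N$, possibly an unbalanced one. The next theorem rules this out.

*Theorem 2 (Retuning does not help):* Consider system (1) and Algorithm 1, with $\epsilon$ and $\delta$ fixed. For large $\sigma$, uniformly in $1\le N\le\sigma^{1-\delta}$,

$$\inf_{\alpha\ \mathrm{admissible}}\ \max_{k\le\sigma^2}\ \mathrm{MSE}_k\;\asymp\;\min\Big(N\sigma,\frac{\sigma^2}N\Big).$$

*Proof:* For the upper bound, take a small constant $t_+>0$. By Lemma 1.1 and the intermediate value theorem, there is $t_-<0$ in $I$ with $\beta_N(t_-)=-\beta_N(t_+)$. Let $\alpha$ equal $t_-$ on the negative half-line, $0$ at the origin, and $t_+$ on the positive half-line. Then $B(0)=0$ and $a=D\sqrt{2/\pi}\,\beta_N(t_+)\asymp1/N$. Theorem 1 applies.

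For the lower bound, let $\alpha$ be admissible and let $T$ be as in Lemma 5. Since $|B(0)|\lesssim1/N$, we have $T\to\infty$ uniformly, and also $T\le\sigma^2$. Put

$$M:=\rho^{-2}\max_{k\le T}\mathrm{MSE}_k .$$

We must bound $M$ away from zero. For $k\le T$,

$$\mathbb E[|\hat e_k|\mathbf 1_k]\le\rho\sqrt M,\qquad \mathbb E[V_k\mathbf 1_k]\le(M+o(1))\rho^2 .$$

By Lemma 5, exits before time $T$ contribute negligibly to the sums below.

Suppose first that $|B(0)|\ge1/\rho$. Then $T|B(0)|\sim c_1\rho$ and $T\le\rho^2$. Summing (13) gives

$$\rho\sqrt M\ge|\mathbb E[\hat e_T\mathbf 1_T]|\ge(c_1-o(1))\rho-C\rho\sqrt M .$$

Suppose instead that $|B(0)|<1/\rho$. Then $T\sim c_1\rho^2$. Summing (14) gives

$$(M+o(1))\rho^2\ge T\big(2Q-2\sqrt M-CM-o(1)\big).$$

Each inequality forces $M\gtrsim1$. ■

### B. Practical considerations

*1) The example of [1].* Let $w_k$ be exponential with mean one and let $c=\log2$. Then

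$$q=\tfrac12,\qquad Q=\tfrac34-\log2,\qquad D=2\log2-1 .$$

After the rescaling in [1, (76)], the detection function used there is non-decreasing and equals $\pm(1-\epsilon)/2$ outside a bounded interval.

*Corollary 1:* In this example, put $A=1-\epsilon$. Let $\alpha$ be a fixed non-decreasing function equal to $-A/2$ to the left of a bounded interval and to $A/2$ to its right. Let $\sigma\to\infty$, with $1\le N\le\sigma^{1-\delta}$ and $\sigma^2\le k\le\exp(\sigma^{\delta/50})$. Then $\mathrm{MSE}_k\asymp\min(N\sigma,\sigma^2/N)$. For $N=1$,

$$\mathrm{MSE}_k\sim M_1:=\frac{\sqrt{2\pi}\,Q}{DA}\,\sigma\approx\frac{0.369}A\,\sigma. \tag{17}$$

If $N\to\infty$, then with $n:=(1-A^2)N$,

$$\frac1{\mathrm{MSE}_k}\sim\frac1{nM_1}+\frac n{\sigma^2}. \tag{18}$$

*Proof:* We have $\alpha(\sigma v)=(A/2)\operatorname{sign}v$ outside an event of probability $O(1/\sigma)$. Since $\beta_N$ is odd,

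$$B(0)=O\Big(\frac1{N\sigma}\Big),\qquad a\sim D\sqrt{2/\pi}\,\beta_N(A/2).$$

Thus $\alpha$ is balanced, and $\kappa k\to\infty$. For $N=1$, use $\beta_1(A/2)=A/2$. For $N\to\infty$, Lemma 1.2 gives $\beta_N(A/2)\sim A/(2n)$ and $\lambda\sim1/n$. Substitute these values in (16). ■

The Kalman filter, which is the best linear estimator for (1), has steady-state error asymptotic to $\sqrt Q\,\sigma\approx0.238\,\sigma$. By (17), a single particle is within a factor of about $1.55/A$ of this value.

By (18), the error reaches $\tfrac12\sigma\sqrt{M_1}\asymp\sigma^{3/2}$ at $n=\sigma/\sqrt{M_1}$. At this sample size it would be far better to average $N$ independent one-particle filters. The cost is the same, and by convexity the error is at most $(1+o(1))M_1$.

*2) The role of $\epsilon$.* A smaller $\epsilon$ strengthens the detection function but weakens the bound on the weights. The exact trade-off is left open in [1]. For each fixed $\epsilon$, (18) determines it in the present model and regime. Apart from the factor $1/(1-\epsilon)$ in $M_1$, the parameter acts only by replacing $N$ with $n=\epsilon(2-\epsilon)N$. Decreasing $\epsilon$ moves the peak to larger $N$, but its height remains of order $\sigma^{3/2}$.

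For the BPF with $\sigma^\delta\le N\le\sigma^{1-\delta}$, Theorem 1 gives $\mathrm{MSE}_k\sim\sigma^2/N$ on the same time interval. In this range the detection function is a large improvement when $N\ll\sqrt\sigma$. When $N\gg\sqrt\sigma$, it multiplies the error by $1/(1-A^2)>1$.

*3) Adaptive resampling.* The simulations in [1] resample only when the effective sample size $1/\sum_ip_i^2$ drops below $0.3N$. For a strong detection function this rule makes no difference.

*Corollary 2:* In Corollary 1, let $\alpha=(A/2)\operatorname{sign}$ and $N\ge\sigma^\delta$. Suppose that multinomial resampling is performed only when the effective sample size is below $\tau N$, where $\tau\in(1-A^2,1)$ is fixed. Then (18) still holds.

*Proof:* Given $z$, the $\omega_i$ are bounded and independent, with mean $1$ and second moment $1/(1-A^2)$ for either sign of $t_i$. By (4) and Hoeffding's inequality, from any configuration in $\mathcal G$ resampling is triggered except with probability $O(e^{-c_2N}+e^{-L^2/4})$, for some $c_2>0$.

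By Lemma 5, the adaptive filter can therefore be coupled to Algorithm 1 so that they agree on the whole time interval, except with probability $e^{-c_3L}$, for some $c_3>0$. On the exceptional event both errors are at most $ck$, which contributes $o(1)$ to the mean square error. ■

## V. SUMMARY

On a saturated random walk in large Gaussian noise, the SPF with few particles tracks the state through the bias of its normalized weights. Adding particles removes this bias before the Bayesian update is strong enough to replace it. Theorem 1 gives the resulting error with its exact constant. Theorem 2 shows that no admissible detection function avoids the loss, as measured by the largest error over the first $\sigma^2$ steps. There is no conflict with convergence as $N\to\infty$, which concerns a fixed $\sigma$.

The results assume a known initial state, a constant saturation probability, a fixed bound on the importance ratios, multinomial resampling, and $N\le\sigma^{1-\delta}$. They cover times up to $\exp(\sigma^{\delta/50})$, but not the limit $k\to\infty$ at fixed $\sigma$. We have not treated systematic resampling, which is the scheme in Algorithm 1 of [1], or the range $N\gtrsim\sigma$.
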